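# GAUSSIAN APPROXIMATION OF EMPIRICAL PROCESSES OF POLYNOMIALLY ψ-MIXING ARRAYS

Claude

*Autonomous unpublished manuscript*

> The empirical process of $n$ observations in $\mathbb R^d$, with arbitrary marginal laws and bounded normalised weights, is coupled with a Gaussian process of the same covariance. If the $\psi$-mixing coefficients are $O(k^{-a})$ with $a>\frac12$, the uniform error is at most $n^{-1/2}$ times a power of $\log n$. If $0<a\le\frac12$, it is $O(n^{-a+\varepsilon})$ for every $\varepsilon>0$. For triangular arrays neither exponent can be improved.

*AMS subject classification.* Primary 60F17; secondary 62G30.

*Key words and phrases.* Strong approximation, empirical process, mixing rv's.

**1. Introduction.** This section fixes the mixing condition and collects three inequalities. Section 2 couples a sum of bounded $\psi$-mixing vectors with a Gaussian vector. Section 3 deduces the main result, a rate of Gaussian approximation for weighted empirical processes, and shows that its exponent is the best possible for arrays.

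Withers [17] extended Koul's weak convergence theorem [9] to three types of mixing arrays. For $\psi$-mixing he assumed bounded weights and a uniform bound on $\sum k\psi(k)$. We show that, for bounded weights, the weaker condition $\psi(k)=O(k^{-a})$ with $a>\frac12$ already puts the process within $n^{-1/2}(\log n)^C$ of a Gaussian process. Up to the power of the logarithm, this is the rate of Komlós, Major and Tusnády [8] for i.i.d. observations. We assume no stationarity, no continuity of the marginals and no lower bound on variances.

For $\sigma$-algebras $\mathcal G_1,\dots,\mathcal G_n$, let $\psi(k)\in[0,\infty]$ be the least number such that

$$|P(AB)-P(A)P(B)|\le\psi(k)P(A)P(B)\tag{1}$$

for all $j$, all $A\in\mathcal G_1\vee\dots\vee\mathcal G_j$ and all $B\in\mathcal G_{j+k}\vee\dots\vee\mathcal G_n$. For random variables (rv's) we use the $\sigma$-algebras they generate. Our condition is that, for some $a>0$ and $\kappa\ge2$,

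$$\psi(k)\le\kappa k^{-a}\qquad\text{for }k\ge\kappa.\tag{2}$$

The first few coefficients may be infinite. Adjoining an independent noise to each rv does not change $\psi$. If $X$ and $Y$ are measurable for the two $\sigma$-algebras in (1), then

$$|\operatorname{Cov}(X,Y)|\le\psi(k)(\operatorname{Var}X\,\operatorname{Var}Y)^{1/2}\tag{3}$$

by Lemma 1(a) of [17]. If $Y\ge0$, then (1) also gives $E(Y\mid\mathcal G_1\vee\dots\vee\mathcal G_j)\le(1+\psi(k))EY$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Symmetric matrices are ordered as quadratic forms. A scalar in a matrix formula means that multiple of the identity.

LEMMA 1. *Let $\ell\ge2$ and $n\le e^\ell$. Let $\zeta_j$ be $\mathcal G_j$-measurable random vectors with mean zero and $\sum E|\zeta_j|^2\le\sigma^2$.*

(a) *If $\psi(g)\le1/\ell$, then $E|\sum\zeta_j|^2\le8g\sigma^2$.*

(b) *If $\psi(1)\le1/\ell$ and $|\zeta_j|\le M$, then $P(|\sum\zeta_j|>k(M+15\sigma))\le e^{-k}$ for $k=1,2,\dots$.*

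(c) *Suppose $\psi(1)\le1/\ell$. Let $V_j$ be $\mathcal G_j$-measurable symmetric $D\times D$ matrices with $0\le V_j\le M$ and $\sum EV_j\le M$. Then $P(\|\sum V_j\|>(2+k)M)\le De^{-k/5}$ for $k\ge1$.*

PROOF. (a) Let $g=1$. By (3), the second moment of a sum is at most $1+1/\ell$ times the sum of the second moments of its two halves. At most $2\ell$ halvings are needed, and $e^2<8$. For general $g$, split the indices into residue classes mod $g$.

(b) Let $E_j$ denote expectation given $\mathcal G_1\vee\dots\vee\mathcal G_j$, and put $\mu_j=E_j\sum\zeta_i$. By (a), $E_j|\sum_{i>j}\zeta_i|^2\le16\sigma^2$. Hence $E_j|\mu_n-\mu_j|^2\le16\sigma^2$, and the steps of $\mu$ are at most $M+8\sigma$. By Doob's inequality, after any stopping time the conditional probability that $\mu$ ever moves by more than $7\sigma$ is at most $16/49<1/e$. Apply this at the successive times of such moves.

(c) The matrix Freedman inequality ([16], Theorem 1.2) concerns a symmetric matrix martingale started at $0$, with steps at most $M$ and predictable quadratic variation at most $v$. It states that the largest eigenvalue reaches $t$ with probability at most $D\exp\{-t^2/(2v+2Mt/3)\}$. Here $\sum E_{j-1}V_j\le2M$. So the inequality applies to the steps $V_j-E_{j-1}V_j$, with $v=2M^2$ and $t=kM$. ∎

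**2. A coupling for uniformly bounded vectors.** From now on fix $\gamma$ with

$$0<\gamma<a,\qquad\gamma\le\tfrac12,\tag{4}$$

and put $b=n^{1/2-\gamma}$. When $a>\frac12$ we may take $\gamma=\frac12$, so that $b=1$.

THEOREM 1. *Let $X_1,\dots,X_n$ satisfy (2), each taking at most $q$ values. Let $\xi_i\in\mathbb R^D$ be a function of $X_i$ with $E\xi_i=0$ and $|\xi_i|\le1$, and let $S=\sum\xi_i$. Let $\Theta$ be a finite subset of the unit ball, and put $\|y\|_\Theta=\max_{\theta\in\Theta}|\langle\theta,y\rangle|$. Suppose*

$$\ell\ge\kappa,\qquad e^\ell\ge\max(n,q,D,\#\Theta).$$

*Then $S$ can be coupled with a centred Gaussian vector $G$ of the same covariance so that*

$$P(\|S-G\|_\Theta>b\,\ell^C)\le e^{-\ell},$$

*where $C$ depends only on $a$ and $\gamma$.*

NOTE 1. We disclose the observations through Brownian noise and compare the quadratic variation of the resulting martingale with its mean. For independent vectors this idea is due to Eldan, Mikulincer and Zhai [6]. Two things are added here.

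The first is an order of disclosure, with only $O(\ell)$ rounds, under which every posterior law is still polynomially mixing. It recalls the Cantor-like blocks of [13]. The second is a splitting of the long-range terms which allows the covariance to be degenerate. It uses Gordin's martingale decomposition [7].

In this section $C$ depends only on $a$ and $\gamma$. For numbers or symmetric matrices, $x\lesssim y$ means $x\le\ell^Cy$. Since $\ell\ge2$, this absorbs constants.

We write $Y\prec y$ if for every $p$ there is $C_p=C(a,\gamma,p)$ with $P(Y>\ell^{C_p}y)\le e^{-p\ell}$. Such bounds survive maxima over $e^{C\ell}$ terms and sums of $\ell^C$ terms. The indices $1,\dots,n$ are called *sites*.

LEMMA 2. *There are integers $r,\lambda\lesssim1$ and sets $\{1,\dots,n\}=U_r\supset\dots\supset U_0\supset U_{-1}=\emptyset$ with the following property. Put*

$$\delta(m)=\ell^{-1}(\lambda/m)^\gamma.$$

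*If $0\le x\le r$ and $m\ge\lambda$, then any $m$ consecutive elements of $U_x$ include $g$ consecutive integers, all in $U_{x-1}$, for some $g$ with $\psi(g)\le\delta(m)/20$.*

PROOF. In this proof number the sites $0,\dots,n-1$. Define $\varepsilon>0$ by $(1+\varepsilon)^2=a/\gamma$. Put $p_0=0$ and $p_k=\lfloor(1+\varepsilon)p_{k-1}\rfloor+1$. Let $K$ be the first index with $p_K\ge2\ell$, and let $r=p_K$. Then $n\le2^r$, $r\le C\ell$ and $K\le C\log\ell$.

Number the binary digits of an integer $1,2,\dots$ from the least significant. Call the positions $p_{k-1}+1,\dots,p_k$ the $k$th *field*. A field has cost $0$ if all its digits vanish. Otherwise its cost is the number of positions from its lowest $1$ to its top, inclusive. Let $\nu(i)$ be the total cost of $i$, and set
$$U_x=\{i<n:\nu(i)\le x\}.$$

The interval spanned by $m$ consecutive elements of $U_x$ is a union of at most $2r$ disjoint dyadic intervals. One of them, $[i,i+2^h)$, contains at least $m/2r$ of these elements. For $0\le j<2^h$, let $\nu_h(j)$ be the cost of $j$ when all positions above $h$ are deleted from the fields. Comparing field by field gives

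$$\nu(i)+\nu_h(j)\le\nu(i+j)\le\nu(i)+\nu(j).\tag{5}$$

Put $y=x-\nu(i)$. A field has at most $2^{c-1}$ patterns of cost $c\ge1$. So the first inequality in (5) gives

$$\frac m{2r}\le\#\{j:\nu_h(j)\le y\}\le2^{(1+\varepsilon)y}\sum_j2^{-(1+\varepsilon)\nu_h(j)}\le2^{(1+\varepsilon)y}\Big(1+\sum_{c\ge1}2^{-\varepsilon c}\Big)^K.$$

Thus $2^{(1+\varepsilon)y}\ge m/\lambda_0$, where $2r\le\lambda_0\lesssim1$. In particular $y\ge1$ when $m>\lambda_0$.

If $j<2^w$ and $p_{k-1}<w\le p_k$, then $\nu(j)\le p_k\le(1+\varepsilon)w$. The bound $\nu(j)\le(1+\varepsilon)w$ also holds for $w=0$. Take
$$w=\min\big(h,\lfloor(y-1)/(1+\varepsilon)\rfloor\big).$$
By the second inequality in (5), $[i,i+2^w)\subset U_{x-1}$. Since $2^h\ge m/2r$, the length of this interval is $g\ge\frac14(m/\lambda_0)^{\gamma/a}$.

Finally, because $\kappa\le\ell$, we can choose $\lambda>\lambda_0$ with $\lambda\lesssim1$ so that $m\ge\lambda$ forces both $g\ge\kappa$ and $\kappa g^{-a}\le\delta(m)/20$. ∎

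We shall often use

$$m\,\delta(m)^2\lesssim b^2\qquad\text{for }m\lesssim n.\tag{6}$$

Fix $x\in\{0,\dots,r\}$. The sites of $U_x$ are called *live*, and those of $U_x\setminus U_{x-1}$ are called *active*. A *run* $J$ is a set of consecutive elements of $U_x$, and $S_J=\sum_{i\in J}\xi_i$.

A *tilt* is a probability law for $(X_i)$ whose density with respect to the original law is proportional to $\prod w_i(X_i)$. The weights are nonnegative, $w_i\equiv1$ for $i\in U_{x-1}$, and $w_i$ is the indicator of a single value for $i\notin U_x$.

LEMMA 3. *Let $m\ge\lambda$. The following hold for all tilts, with probabilities and covariances computed under the tilt.*

(a) *The observations on the two sides of a run of $m$ sites satisfy (1) with coefficient $\delta(m)$.*

(b) *Let a run $J$ lie in an integer interval $J^*$. Suppose that on each side of $J$, the interval $J^*$ either contains $m$ further live sites or reaches the end of $\{1,\dots,n\}$. If two tilts have the same weights on $J^*$, their laws for $(X_i)_{i\in J}$ have ratio between $1-\delta(m)$ and $1+\delta(m)$.*

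(c) *$\operatorname{Var}\sum f_i(X_i)\lesssim\sum\operatorname{Var}f_i(X_i)$ for all real $f_i$.*

(d) *There are matrices $\Sigma_i\ge0$, $i\in U_x$, with sum $\operatorname{Cov}S$, such that for every run $J$ the matrix $\Sigma_J=\sum_{i\in J}\Sigma_i$ satisfies*
$$\operatorname{Cov}S_J\lesssim\Sigma_J+b^2,\qquad\Sigma_J\lesssim\#J+b^2.$$

PROOF. Put $\omega=(1+\delta(m)/20)/(1-\delta(m)/20)$. Since $\delta(m)\le\frac12$, we have $|\omega^{\pm4}-1|\le\delta(m)$.

(a) Delete the interval given by Lemma 2, on which all weights equal $1$. Tilt the marginal law of each of the two remaining pieces by its own weights. With respect to the product of these two laws, the tilted joint law has density in $[\omega^{-1},\omega]$. The same bounds hold for its two marginal densities. So its ratio to the product of its own marginals lies in $[\omega^{-3},\omega^3]$.

(b) Delete such an interval from $J^*$ on each side of $J$ where $J^*$ does not reach the end. Under either tilt, the law of the middle piece has density in $[\omega^{-2},\omega^2]$ with respect to a law that involves only weights in $J^*$.

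(c) The $X_i$ with $i\notin U_x$ are constant. Apply Lemma 1(a) to the live sites, with $g=\lambda+1$.

(d) Let $\pi_i$ be the conditional expectation of $\sum_{j>i}(\xi_j-E\xi_j)$ given $X_1,\dots,X_i$. Cut the live sites to the right of $i$ into runs of lengths $\lambda,\lambda,2\lambda,4\lambda,\dots$. By (a), (c), (3) and (6), every unit vector $u$ satisfies

$$(E\langle u,\pi_i\rangle^2)^{1/2}\lesssim\lambda^{1/2}+\sum_{2^j\lambda\le n}\delta(2^j\lambda)(2^j\lambda)^{1/2}\lesssim b.$$

The martingale differences of $S$ are $\eta_i=\xi_i-E\xi_i+\pi_i-\pi_{i-1}$, and they vanish off $U_x$. Put $\Sigma_i=\operatorname{Cov}\eta_i$. The sum $\sum_J\eta_i$ differs from $S_J-ES_J$ by two of the $\pi_i$. Together with (c), this gives both bounds. ∎

We now disclose the observations in rounds $x=r,r-1,\dots,0$. At the start of round $x$, the $X_i$ with $i\notin U_x$ are known. Let $\chi$ be the vector of indicators $1(X_i=z)$, where $i$ is active and $z$ is a possible value of $X_i$. During the round we observe
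$$Y(s)=s\chi+W(s),\qquad s\ge0,$$
where $W$ is an independent standard Brownian motion.

Let $\mathcal F_s$ be the information at time $s$, and write $E_s$ and $\operatorname{Cov}_s$ for conditioning on it. By Bayes' formula the conditional law is a tilt, with $w_i(z)=\exp Y_{iz}(s)$ at the active sites. Put

$$\mu_s=E_sS,\qquad A=A(s)=\operatorname{Cov}_s(S,\chi),\qquad Q=Q(s)=b^2+E\operatorname{Cov}_sS.$$

The innovation $\widetilde W(s)=Y(s)-\int_0^sE_t\chi\,dt$ is a Brownian motion, and the filtering equation ([11], Chapter 8) gives

$$d\mu_s=A\,d\widetilde W,\qquad dQ/ds=-EAA^{\mathsf T}.\tag{7}$$

LEMMA 4. *In every round and for every $s$, there is an $\mathcal F_s$-measurable matrix $\Delta$, with symmetric part $AA^{\mathsf T}-EAA^{\mathsf T}$, such that*

$$\|\Delta\|\lesssim n^2,\qquad\max_{\theta\in\Theta}|Q^{-1/2}\Delta^{\mathsf T}\theta|\prec b.$$

PROOF. By Lemma 3(c), $\operatorname{Cov}_s\chi\lesssim1$. Hence $AA^{\mathsf T}\lesssim\operatorname{Cov}_sS$, and

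$$EAA^{\mathsf T}\lesssim Q.\tag{8}$$

*Step 1: cells.* Put $m_k=2^k\lambda\lceil b^2\rceil$ for $k=0,\dots,k^*$, where $k^*$ is the first index with $m_k\ge\#U_x$. Then $k^*\lesssim1$ and $b^2\le m_k\lesssim n$. At level $k$ write $m=m_k$. Cut $U_x$ from the left into runs of $m$ sites, the last possibly shorter, and call these runs *cells*.

For a cell $I$, let $I_j$ consist of $I$ and the next $2^jm$ live sites on each side, as far as they exist. Let $I^*$ be the integer interval spanned by $I_1$. Extend it to $1$ if $I_1$ contains the first live site, and to $n$ if $I_1$ contains the last. Let $\mathcal G_I$ be generated by the weights $w_i$, $i\in I^*$. These $\sigma$-algebras increase from a cell to its parent at the next level.

Divide the cells of a level into six classes by their numbers mod $6$. Within a class, successive intervals $I^*$ are separated by a full cell. By Lemma 2, the corresponding $\mathcal G_I$ have $\psi(1)\le1/\ell$ under $P$. So Lemma 1 applies within each class.

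*Step 2: the effect of distant weights.* Let $\chi_I$ be the part of $\chi$ belonging to $I$. The corresponding columns of $A$ are

$$A_I=\operatorname{Cov}_s(S_{I_0},\chi_I)+F_I,\qquad F_I=\sum_j\operatorname{Cov}_s(S_{I_{j+1}}-S_{I_j},\chi_I).$$

Here $j$ runs from $0$ to the first value with $2^jm\ge n$. With the matrices of Lemma 3(d) for the current tilt, put
$$\Gamma_I=\sum_j\delta(2^jm)^2\,\Sigma_{I_{j+1}}.$$
As $I$ ranges over a level, each live site lies in at most $2^{j+2}+1$ of the sets $I_{j+1}$. So (6) and Lemma 3(d) give

$$\Gamma_I\lesssim b^2,\qquad\sum_I\Gamma_I\lesssim\frac{b^2}m\operatorname{Cov}_sS.\tag{9}$$

Each nonempty side of $I_{j+1}\setminus I_j$ is separated from $I$ by $2^jm$ live sites. By (3), (6), Lemma 3(a), (d) and $\operatorname{Cov}_s\chi\lesssim1$,

$$F_IF_I^{\mathsf T}\lesssim\Gamma_I+b^4/m.\tag{10}$$

With Lemma 3(c), it follows that $\|A_I\|^2\lesssim m$.

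Suppose a law is multiplied by a density $1+h$ with $|h|\le\delta\le1$. The covariance of centred rv's $X,Y$ then changes by $E(hXY)-E(hX)E(hY)$, which is at most $2\delta(\operatorname{Var}X\operatorname{Var}Y)^{1/2}$ in modulus. By Lemma 3(b), changing the weights outside $I^*$ therefore changes $\operatorname{Cov}_s(S_{I_0},\chi_I)$ by a matrix that also obeys the bound (10).

Now resample the weights conditionally on $\mathcal G_I$ and use Jensen's inequality. For $\bar A_I=A_I-E(A_I\mid\mathcal G_I)$ we obtain

$$\bar A_I\bar A_I^{\mathsf T}\lesssim\Gamma_I+E(\Gamma_I\mid\mathcal G_I)+b^4/m.\tag{11}$$

*Step 3: telescoping.* Let $A^{(k)}$ have the column blocks $E(A_I\mid\mathcal G_I)$, with $I$ of level $k$, and let $A^{(-1)}=0$. Then $A^{(k^*)}=A$. For $I$ of level $k$, let $H_I$ and $B_I$ be the columns belonging to $I$ in $A^{(k)}-A^{(k-1)}$ and $A^{(k)}+A^{(k-1)}$ respectively. Both are $\mathcal G_I$-measurable, and

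$$AA^{\mathsf T}\text{ is the symmetric part of }\sum_k\sum_IH_IB_I^{\mathsf T}.\tag{12}$$

By Step 2, (8) and Jensen's inequality, at each level

$$\|B_I\|^2\lesssim m,\qquad\sum_IEB_IB_I^{\mathsf T}\lesssim Q,\qquad\sum_IEH_IH_I^{\mathsf T}\lesssim Q.\tag{13}$$

Moreover, there are $\mathcal G_I$-measurable matrices $V_I\ge0$ and a number $0<v\lesssim b^4/m$ such that

$$H_IH_I^{\mathsf T}\le V_I+v,\qquad V_I\lesssim b^2,\qquad\sum_IEV_I\lesssim\frac{b^2}mQ.\tag{14}$$

For $k=0$, take $V_I=H_IH_I^{\mathsf T}$ and use $m_0\lesssim b^2$. For $k\ge1$, the blocks of $H_I$ are $E(\bar A_J\mid\mathcal G_I)$, where $J$ runs over the children of $I$. So (14) follows from (9) and (11).

In particular $\|H_I\|\lesssim b$. Since $Q\ge b^2$, Lemma 1(c) applies in each class to the matrices $Q^{-1/2}H_IH_I^{\mathsf T}Q^{-1/2}$, with $M\lesssim1$. It gives $\|Q^{-1/2}(A^{(k)}-A^{(k-1)})\|\prec1$. Summing over levels,

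$$\max_I\|Q^{-1/2}B_I\|\prec1.\tag{15}$$

*Step 4: splitting.* Write $H_I=H_I'+H_I''$, where

$$H_I'=V_I(V_I+v)^{-1}H_I,\qquad H_I''=v(V_I+v)^{-1}H_I.$$

By (14), $H_I'H_I'^{\mathsf T}\le V_I$ and $H_I''H_I''^{\mathsf T}\le v$. Also $H_I''H_I''^{\mathsf T}\le2H_IH_I^{\mathsf T}+2V_I$. Hence

$$\|K_I\|^2\lesssim\rho b^2,\qquad\sum_IEK_IK_I^{\mathsf T}\lesssim\frac{b^2}{\rho m}Q\tag{16}$$

holds both for $K_I=H_I'$ with $\rho=1$, and for $K_I=H_I''$ with $\rho=b^2/m\le1$.

*Step 5: definition of $\Delta$.* Fix a level and one of these two families, and put
$$\Xi=\sum_I(K_IB_I^{\mathsf T}-EK_IB_I^{\mathsf T}).$$
Let $\Pi_i$ be the spectral projection of $Q$ for $[2^i,2^{i+1})$. Since $1\le Q\le2n^2$, only $O(\ell)$ of these are nonzero. For each pair $(i,j)$, take $\Pi_i\Xi\Pi_j$ if $2^i\le\rho2^j$, and take its transpose otherwise.

Let $\Delta$ be the sum of these matrices over all pairs, both families and all levels. By (12) it has the required symmetric part. By (13) and (16), $\|\Delta\|\lesssim n^2$.

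Each piece contributes a vector $\sum_I(\zeta_I-E\zeta_I)$ to $Q^{-1/2}\Delta^{\mathsf T}\theta$. If $2^i\le\rho2^j$, then (13) and (16) give

$$\zeta_I=Q^{-1/2}\Pi_jB_IK_I^{\mathsf T}\Pi_i\theta,\qquad\sum_IE|\zeta_I|^2\lesssim2^{-j}m\cdot\frac{b^2}{\rho m}\,2^i\le b^2.$$

In the other case they give

$$\zeta_I=Q^{-1/2}\Pi_iK_IB_I^{\mathsf T}\Pi_j\theta,\qquad\sum_IE|\zeta_I|^2\lesssim2^{-i}\rho b^2\cdot2^j\le b^2.$$

In both cases $|\zeta_I|\lesssim b\|Q^{-1/2}B_I\|$.

Given $p\ge2$, use (15) to choose a power $M$ of $\ell$ with $P(\max_I\|Q^{-1/2}B_I\|>M)\le e^{-p\ell}$. Replace $\zeta_I$ by $0$ when $\|Q^{-1/2}B_I\|>M$. This changes $\sum\zeta_I$ with probability at most $e^{-p\ell}$, and changes its mean by $\lesssim bn^{3/2}e^{-2\ell}\le b$. Lemma 1(b), applied in each of the six classes, now gives $|\sum(\zeta_I-E\zeta_I)|\prec b$. Sum over the pieces and take the maximum over $\theta$. ∎

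PROOF OF THEOREM 1. Add the coordinate vectors to $\Theta$, so that $\|\cdot\|_\Theta$ is a norm. Lemma 4 is unaffected. Let $f(y)$ be the distance in this norm from $y$ to a given nonempty closed set. Let $h$ be smooth, with $h=0$ on $(-\infty,0]$, $h=1$ on $[2,\infty)$ and $0\le h'\le1$. With $Z$ an independent standard normal vector, put

$$\Phi(\tau,Q,y)=E\,h\big(f(y+Q^{1/2}Z)-\tau\big).$$

We follow $E\Phi(\tau,Q(s),\mu_s)$ through the rounds. The parameter $\tau$ starts at $0$, and in each round it increases at a constant speed $u$ during $0\le s\le T$.

By (7), Itô's formula and the symmetry of the Hessian,

$$\frac d{ds}E\Phi=u\,E\,\partial_\tau\Phi+\tfrac12E\operatorname{tr}(\Delta\nabla^2\Phi).$$

Gaussian integration by parts turns the right side into
$$E\Big[h'\cdot\Big(\tfrac12\langle\nabla f,\Delta Q^{-1/2}Z\rangle-u\Big)\Big],$$
where $f$ and $\nabla f$ are evaluated at $\mu_s+Q^{1/2}Z$. Since $|\langle\nabla f,z\rangle|\le\|z\|_\Theta$ wherever $f$ is differentiable,

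$$\frac d{ds}E\Phi\le E\big(\|\Delta Q^{-1/2}Z\|_\Theta-u\big)_+.\tag{17}$$

By Lemma 4, $\|\Delta Q^{-1/2}Z\|_\Theta\prec b$, and its second moment is at most $e^{C\ell}$. Given $p$, we can therefore take $u=b\ell^{C_p}$ so that the right side of (17) is at most $e^{(C-p)\ell/2}$. Here $C$ does not depend on $p$.

Take $T=p\ell$. At time $T$, the largest coordinate of $Y_i(T)$ identifies $X_i$ at every active site, except with probability at most $nqe^{-T/4}$. Hence
$$E|\mu_\infty-\mu_T|^2\le4n^3qe^{-T/4}.$$
Also $Q(T)-Q(\infty)=\operatorname{Cov}(\mu_\infty-\mu_T)$, and $h(f(\cdot)-\tau)$ is $1$-Lipschitz. So passing from time $T$ to the start of the next round changes $E\Phi$ by at most $4e^{(2-p/8)\ell}$.

Fix $p$ so large that the total increase of $E\Phi$ over the $r+1$ rounds is at most $e^{-2\ell}$. Initially $\mu+Q^{1/2}Z$ has the law of $G+bZ$, and finally it has the law of $S+bZ$. Put $\tau^*=(r+1)Tu+2$, so that $\tau^*\lesssim b$. We have shown that

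$$P(f(G+bZ)=0)\le P(f(S+bZ)\le\tau^*)+e^{-2\ell}.$$

Strassen's theorem [15] states that such an inequality, holding for every closed set, gives a coupling of the two laws whose distance exceeds $\tau^*$ with probability at most $e^{-2\ell}$. Since $\|Z\|_\Theta\prec1$, we may remove $bZ$ from both sides. ∎

**3. Empirical processes.** Theorem 2 concerns arrays, Corollary 1 concerns stationary sequences, and Theorem 3 is the lower bound.

Let $X_{iN}$, $1\le i\le n=n_N$, have arbitrary cdfs $F_{iN}$ on $\mathbb R^d$. Let $C_{iN}$ be constants, not all zero. Following [17], put $\sigma_N^2=n^{-1}\sum C_{iN}^2$ and

$$L_N(t)=\sigma_N^{-1}n^{-1/2}\sum_{i=1}^nC_{iN}\big(1(X_{iN}\le t)-F_{iN}(t)\big).$$

Let $k_N=\max_i|C_{iN}|/\sigma_N$.

THEOREM 2. *Suppose that row $N$ satisfies (2), that $\gamma$ satisfies (4), and that $\ell\ge\max(\kappa,\log n)$. Then the row can be coupled with a centred Gaussian process $G_N$, having the covariance of $L_N$, so that*

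$$P\Big(\sup_t|L_N(t)-G_N(t)|>k_N\,n^{-\gamma}\ell^C\Big)\le e^{-\ell},\tag{18}$$

*where $C$ depends only on $a$, $\gamma$ and $d$.*

*In particular, if $a>\frac12$ and $\kappa$ and $k_N$ are bounded in $N$, the error is $O(n^{-1/2}(\log n)^C)$ outside an event of probability $1/n$.*

NOTE 2. The mixing condition of Theorem 5 of [17] implies (2) with $a=1$. Applying Theorem 2 to $(i/n,X_{iN})$ gives the same bound for the sequential empirical process. The error in (18), plus $e^{-\ell}$, bounds the Lévy distance between the laws of $T(L_N)$ and $T(G_N)$ for every measurable functional $T$ that is $1$-Lipschitz in the uniform norm. The Kolmogorov–Smirnov statistic is an example.

PROOF. We suppress $N$ and let constants depend on $d$. Put $c_i=C_i/\max_j|C_j|$ and
$$R(t)=\sum c_i\big(1(X_i\le t)-F_i(t)\big),$$
so that $L_N=k_Nn^{-1/2}R$. It suffices to approximate $R$ within $b\ell^C$ outside probability $Ce^{-\ell}$, since $\ell$ can then be replaced by a constant multiple of itself.

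Let $\bar F_j$ be the average over $i$ of the cdfs of the $j$th coordinates. Replace $X_{ij}$ by a uniform point of $[\bar F_j(X_{ij}-),\bar F_j(X_{ij})]$, chosen with independent noise. This preserves (2). The old process is almost surely the new one evaluated at $(\bar F_1(t_1),\dots,\bar F_d(t_d))$. We may therefore assume that $X_i\in(0,1]^d$ and $\sum_iP(X_{ij}\le y)=ny$.

Now $\operatorname{Var}(R(s)-R(t))\le n^2\sum_j|s_j-t_j|$. So a centred Gaussian process $G$ with the covariance of $R$ can be taken continuous. Choose a power of two $M\in[e^{4\ell},2e^{4\ell})$, and let $t^\circ$ be $t$ rounded down to the grid of mesh $1/M$. Dudley's entropy bound ([10], Theorem 11.17) gives

$$E\sup_t|G(t)-G(t^\circ)|\le Cn(M^{-1}\log M)^{1/2}\le C\ell^{1/2}e^{-\ell}.$$

Thus this supremum exceeds $\ell$ with probability at most $Ce^{-\ell}$.

Choose $k_0\le\ell^C$ with $\psi(k_0)\le1$. Consider the event that two observations whose indices differ by at least $k_0$ have some coordinate in the same grid interval. Its probability is at most $2dM(n/M)^2\le2de^{-2\ell}$. Outside this event,
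$$\sup_t|R(t)-R(t^\circ)|\le d(k_0+1).$$

On the grid we use the dyadic factorisation familiar from discrepancy theory [12]. Put $h=(1+\log_2M)^d$. Let $\xi_i$ have the coordinates
$$c_i\big(1(X_i\in B)-P(X_i\in B)\big),$$
where $B$ runs over the products of dyadic intervals of length at least $1/M$. Each point lies in $h$ such boxes, so $|\xi_i|\le2h^{1/2}$. Each grid orthant is a disjoint union of at most $h$ boxes. Hence
$$R(t^\circ)=\Big\langle\theta_t,\sum\xi_i\Big\rangle,\qquad|\theta_t|\le h^{1/2}.$$

The vector $\xi_i$ depends only on the grid box containing $X_i$. So $q$, $D$ and $\#\Theta$ are all at most $(2M)^d$. After rescaling, Theorem 1 applies with a constant multiple of $\ell$. It couples $R$ and $G$ on the grid with error $b\ell^C$. Extend this coupling to the row and to the whole of $G$ by regular conditional distributions. ∎

COROLLARY 1. *Let $X_1,X_2,\dots$ be strictly stationary in $\mathbb R^d$, with cdf $F$ and $\psi(k)=O(k^{-a})$ as $k\to\infty$, where $a>\frac12$. Put $R_n(t)=\sum_{i\le n}(1(X_i\le t)-F(t))$. Then*
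$$\Lambda(s,t)=\lim n^{-1}ER_n(s)R_n(t)$$
*exists. On a suitable probability space there are i.i.d. centred Gaussian processes $K_i$, with covariance $\Lambda$, such that*

$$\sup_t\Big|R_n(t)-\sum_{i\le n}K_i(t)\Big|=O((\log n)^C)\qquad\text{almost surely},$$

*where $C$ depends only on $a$ and $d$.*

PROOF. Reduce to uniform marginals as above, and extend the sequence to negative indices. For centred $f\in L^2(F)$, Lemma 1(a) gives
$$\Big\|\sum_1^kf(X_i)\Big\|_2=O(k^{1/2}\log2k)\,\|f\|_2.$$
Group the indices dyadically and use (3). Since $a>\frac12$, the series

$$\pi_j(f)=\sum_{i>j}E\big(f(X_i)\mid X_k,\,k\le j\big)$$

converges in $L^2$, with $\|\pi_j(f)\|_2=O(\|f\|_2)$. The rv's $\eta_j(f)=f(X_j)+\pi_j(f)-\pi_{j-1}(f)$ are stationary martingale differences. With $f_t=1(\cdot\le t)-F(t)$, it follows that $\Lambda(s,t)=E\eta_0(f_s)\eta_0(f_t)$.

Let $\mathcal W$ be an isonormal Gaussian process on $L^2(P)$. The processes $K_j(t)=\mathcal W(\eta_j(f_t))$ are i.i.d. with covariance $\Lambda$, and

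$$\mathcal W(R_k(t))-\sum_{j\le k}K_j(t)=\mathcal W(\pi_0(f_t))-\mathcal W(\pi_k(f_t)).$$

We have $\|f_s-f_t\|_2^2\le\sum|s_j-t_j|$. So $K_j$ and the two processes on the right have continuous versions, whose suprema have Gaussian tails uniformly in $j$ and $k$. Apply Theorem 2 to $(i/n,X_i)$, with $\gamma=\frac12$ and $\ell=\log n$. For each large $n$ we obtain a coupling with

$$P\Big(\max_{k\le n}\sup_t\Big|R_k(t)-\sum_{j\le k}K_j(t)\Big|>(\log n)^C\Big)\le2/n.\tag{19}$$

Now let $n_j=2^{2^j}$, and consider the blocks $(n_j+2^j,n_{j+1}]$. Berbee's lemma [1] gives independent copies of these blocks, the $j$th differing from the original with probability at most $\psi(2^j)$. These bounds are summable for large $j$.

Use (19) independently on each copy, and take independent $K_i$ between the blocks. Almost surely the $j$th gap contributes $O(4^j)$. By the Borel–Cantelli lemma, the error up to time $n_{j+1}$ is $O(2^{Cj})$. This is $O((\log n)^C)$ for $n>n_j$. ∎

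NOTE 3. Berkes and Philipp [3] obtained such an approximation under strong mixing, with error $n^{1/2}(\log n)^{-c}$. Dedecker, Merlevède and Rio obtained $n^{1/2-c}$ under a weak dependence condition [4]. In [5] they obtained $n^{1/p}$, up to logarithms, for $2<p\le3$ and absolute regularity coefficients of order $k^{1-p}$. For $\psi$-mixing sequences the latter result needs $a>1$ and stops at $n^{1/3}$.

For bounded real $X_i$, integrating Corollary 1 over $t$ gives the same polylogarithmic error for partial sums. Among earlier results for partial sums are the rate $o(n^{1/p})$ for functions of i.i.d. sequences [2], and the rate $\log n$ for bounded functionals of geometrically ergodic Markov chains [14]. See also the recent preprint [18]. We know of no earlier result that derives a polylogarithmic error from a polynomial mixing rate alone.

THEOREM 3. *For each $a>0$ there are $c>0$ and an array of uniform rv's on $[0,1]$, with $n_N=N$, $C_{iN}=1$ and $\psi(k)\le k^{-a}$ for all $k\ge1$ in every row, having the following property. For large $n$, every coupling with a centred Gaussian process $G_N$ of the same covariance satisfies*

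$$P\big(|L_N(\tfrac12)-G_N(\tfrac12)|>\tau\big)>\tau,\qquad\tau=c\,n^{-\min(a,1/2)}.$$

PROOF. If $a>\frac12$, take independent observations. Then $L_N(\frac12)$ lies on a lattice of span $n^{-1/2}$. The distance from $G_N(\frac12)$ to this lattice exceeds $n^{-1/2}/4$ with probability tending to $\frac12$.

Let $a\le\frac12$. Put $\varepsilon=n^{-a}/20$ and $T=n^{-1/2}\sum(2\cdot1(X_i\le\frac12)-1)$. Write $E_0$ for expectation under independence, and give the row the density

$$1+\varepsilon(\cos T-E_0\cos T).$$

This depends only on the signs of the $X_i-\frac12$, and is unchanged when all of them are reversed. So the marginals are uniform and $T=2L_N(\frac12)$. The density and all its marginals lie within $2\varepsilon$ of $1$. Hence $\psi(k)\le8\varepsilon\le k^{-a}$ for $k<n$.

From $E_0\cos yT=\cos^n(yn^{-1/2})$ and its second derivative in $y$, we get

$$E\cos T=e^{-1/2}+\varepsilon e^{-1}(\cosh1-1)+o(\varepsilon),\qquad ET^2=1-\varepsilon e^{-1/2}+o(\varepsilon).$$

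The second relation gives
$$E\cos\big(2G_N(\tfrac12)\big)=e^{-1/2}+\tfrac12\varepsilon e^{-1}+o(\varepsilon).$$
Since $\cosh1>\frac32$, the two cosine moments differ by at least a positive multiple of $n^{-a}$. If the stated inequality failed, they would differ by at most $4\tau$. This is impossible for small $c$. ∎

EXAMPLE 1. Let
$$X_i=\sum_{j=1}^{i-1}f_{ij}(X_{i-j})+\varepsilon_i,$$
where the $\varepsilon_i$ are i.i.d. standard logistic. Suppose the $f_{ij}$ are measurable, with $|f_{ij}|\le Kj^{-s}$ for some $s>\frac52$. Then Theorem 2 applies with $\gamma=\frac12$. The constant $K$ need not be small.

PROOF. If two pasts agree in their last $j\ge0$ places, the conditional densities of the next observation have ratio at most $e^{v_j}$, where $v_j=2K\sum_{k>j}k^{-s}$. The laws of the whole futures then have ratio at most $e^{V_j}$, where
$$V_j=\sum_{k\ge j}v_k=O((1+j)^{2-s}).$$

Run two copies from pasts $y$ and $y'$, coupling them maximally at each step. At the start, and after each disagreement, the chance of no further disagreement is at least $e^{-V_0}$. The chance that the next disagreement occurs, but only after at least $j$ agreements, is at most $V_j$.

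So a disagreement later than step $k/2$ has probability at most
$$(1-e^{-V_0})^h+hV_{\lfloor k/2h\rfloor}$$
for every $h$. With $h$ a large multiple of $\log k$, this is $O(k^{-a})$ for each $a<s-2$.

Let $B$ be an event determined from step $k$ onwards. Condition on the first $k-1$ steps and use the ratio bounds. This gives $P(B\mid y)\le(1+O(k^{-a}))P(B\mid y')$, which implies (2). ∎

EXAMPLE 2. Under strong mixing, no polynomial rate gives (18) with $\gamma=\frac12$. (Compare the lower bounds in [5].)

PROOF. Cut the row into independent blocks of length $m=\lfloor n^{1/(1+a)}\rfloor$. With probability $m^{-a}$, let a block repeat a single uniform value. Otherwise let it be i.i.d. uniform. The strong mixing coefficient $\alpha(k)$ is at most $3m^{-a}$ for $k<m$, and it vanishes for $k\ge m$.

Take unit weights. For large $n$, with probability at least $\frac12$, the process $L_N$ has a jump of size $mn^{-1/2}$. Since $G_N$ is continuous, the uniform error is then at least $\frac12mn^{-1/2}$. ∎

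NOTE 4. We do not know whether $\psi$-mixing can be replaced in Theorem 2 by $\phi$-mixing, the remaining type considered in [17]. At $a=\frac12$ we have proved only the rate $n^{-1/2+\varepsilon}$. The power of the logarithm has not been optimised.
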